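# Informed Asymmetric Actor-Critic without Coverage or Completeness: Sample-Efficient Learning with Unbiased Linear Critics on Noisy Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Informed asymmetric actor-critic methods give the critic a partial and possibly noisy view of the state during training. Every such signal leaves the policy gradient unbiased, but this does not tell us which signals make a task learnable. We give a quantitative sufficient condition. Suppose that, for every way of continuing an episode, a linear readout of $d$ bounded privileged features, with norm at most $B$, estimates the gain over uniform play with sufficiently small bias. With $A$ actions and horizon $T$, we show that $\tilde O(A^2B^2T^4d^6(d+\log|\mathcal C|)/\varepsilon^2)$ episodes then suffice to come within $\varepsilon$ of every history-dependent policy whose one-step actor and critic updates lie in a known finite class $\mathcal C$. No coverage, Bellman completeness, state observability or model class is assumed, and the sizes of the state and observation spaces do not enter. For a finite observation space, $\mathcal C$ can be chosen so that the benchmark is the optimal policy, at a cost linear in the number of observations. Lower bounds show that polynomial dependence on $d$, $B$ and $\log|\mathcal C|$ is unavoidable, and that knowing only a small actor class is not enough. The guarantee is statistical: the algorithm is not computationally efficient.

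## 1 Introduction

An agent in a partially observable Markov decision process (POMDP) must act on its history of observations and actions. Learning to do so can take exponentially many episodes [1]. Training environments often expose extra variables, and asymmetric actor-critic methods pass these to the critic while keeping the actor deployable [2, 3].

Ebi et al. [4] extend these methods to informed POMDPs [5], where the extra signal is an arbitrary noisy function of the state. They show that the policy gradient stays unbiased. They then ask which signals suffice for effective learning, and how informativeness should be weighed against critic complexity. Their actor guarantee, inherited from [6], involves the density ratio between the trajectory laws of the optimal and the current policy. For a deterministic optimum and a uniform initial policy, this ratio is $A^T$, whatever the signal. A later version [7] proposes statistical tests of informativeness.

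Other guarantees for privileged learning use the full state. They cover finite latent spaces [8, 9], or a fixed agent state under a coverage condition [10]. Partial state information can leave the problem exponentially hard [11]. Without privileged information, revealing POMDPs and stable predictive state representations are learnable given a likelihood model [12, 13].

Two model-free results are closest to ours. Uehara et al. [14] introduce critics that match the value only in conditional expectation. They treat policies with a fixed memory window and assume that the Bellman errors of all candidate critics have low rank. Weisz et al. [15] show that linear action values for all Markov policies suffice for online learning, without Bellman completeness (see also [16]). Their setting is fully observable, with noiseless features available at decision time.

We show that an unbiased linear critic for every continuation, together with a class containing the benchmark's one-step updates, suffices for learning at the optimal rate $\varepsilon^{-2}$. The features may be noisy and available only in hindsight, their dynamics are unrestricted, and the actor may remember its whole history. The main new tool is a linear program that either finds an unexplored feature direction or replaces the noisy features by surrogates that lie in the explored region. We also prove lower bounds showing that the cost of critic complexity anticipated in [4] is real.

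## 2 Background

This section defines the model, the informativeness criterion and the benchmark policies. Notation is collected in Appendix A.

### 2.1 Informed POMDP

An episode has steps $t=0,\dots,T-1$. The state $s_t$ emits information $i_t$, which emits an observation $o_t$. The agent then picks one of $A\ge2$ actions and receives a reward $r_t$. The state and information spaces are arbitrary, and the observation space $\mathcal O$ is countable. We assume $\sum_t|r_t|\le1$, which covers discounted problems after truncation and scaling. Policies see only observations and actions, and $J(\pi)$ is the expected return. The learner sees information and rewards after each episode.

We write $h_t=(o_0,a_0,\dots,o_{t-1},a_{t-1})$ for the history *before* $o_t$. A *continuation* $\sigma$ from time $t$ is a possibly randomized policy that starts at $t$ and sees only $o_t,a_t,o_{t+1},\dots$. Freezing a policy's history gives a continuation, which can then be run after any other history. Let $V^\sigma(h)$ be the expected reward from time $t$ on when $\sigma$ is run after $h$. Its gain over uniformly random actions is

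$$D^\sigma(h)=V^\sigma(h)-V^{\rm unif}(h).$$

### 2.2 Informative features

The learner has features $\varphi_t\in\mathbb R^d$ with $\|\varphi_t\|\le1$ and $\varphi_T=0$. Typically $\varphi_t$ is a function of $i_t$, but any known function of the recorded episode is allowed. Let $\psi(h)=\mathbb E[\varphi_t\mid h_t=h]$, with uniform actions from time $t$ on. This function is unknown. It does not depend on the policy that produced $h$, since policies see only the history.

**Definition 2.1 (Informative features).** Let $B\ge1$ and $\zeta\ge0$. A vector $\theta$ *represents* a continuation $\sigma$ from time $t$ if $\|\theta\|\le B$ and

$$|D^\sigma(h)-\langle\theta,\psi(h)\rangle|\le\zeta\quad\text{for every reachable }h\text{ of length }t.$$

The features are *$(B,\zeta)$-informative* if every continuation is represented by some vector.

In other words, the informed critic $V^{\rm unif}(h_t)+\langle\theta,\varphi_t\rangle$ has bias at most $\zeta$, in the sense of Lemma D.3 of [4]. Its first term may be arbitrarily complex and is never learned.

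For example, suppose $\varphi_t$ is a noisy embedding of $s_t$ with mean $e(s_t)$. If the state space $\mathcal S$ is finite and the vectors $e(s)$ are linearly independent with least singular value $s_{\min}$, the features are $(2\sqrt{|\mathcal S|}/s_{\min},0)$-informative. More generally, for any state space, it suffices that each gain $D^\sigma(s)$ is linear in $e(s)$ with coefficient norm at most $B$. Appending arbitrary bounded features preserves the property, up to rescaling.

### 2.3 Recurrent actor-critic cells

**Definition 2.2 (Cells).** A *cell* $c$ consists of a decision rule $\pi_c(a\mid o)$ and a map $g_c(o,a)\in\mathbb R^d$ with $\|g_c\|\le B$. A policy $\pi^\star$ is *compatible* with a class $\mathcal C$ if, for every sequence $h$ of length $t<T$, some $c\in\mathcal C$ satisfies the following for all $(o,a)$:

- $\pi_c(a\mid o)=\pi^\star(a\mid h,o)$;
- $g_c(o,a)$ represents the continuation of $\pi^\star$ after $hoa$.

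The learner knows a finite class $\mathcal C$. For a recurrent network with an action head and a head that outputs the critic's readout vector, a cell is determined by the weights and the hidden state. If these take $b$ bits, then $\log_2|\mathcal C|\le b$, whatever the recurrent gain.

## 3 Optimistic Informed Actor-Critic Algorithm

There are two obstacles. First, the Bellman backup of a wrong critic need not be linear in $\psi$. Second, the readout depends on the actor's memory, which is correlated with $\psi(h)$. Regression on the noisy $\varphi_t$ is biased, and we have no function class in which to learn $\psi$.

Given $\varepsilon,\delta\in(0,1)$ and sufficiently large absolute constants $c_1$ and then $c_2$, set

$$L=\Big\lceil c_1d\log\frac{2dTAB}{\varepsilon}\Big\rceil,\qquad \tau=\frac{\varepsilon}{700\,Td^2\sqrt L},\qquad\lambda=\frac\tau B,\qquad\eta=\frac{\tau}{AB},$$

$$\beta=14\sqrt L\,\tau,\qquad\kappa=150\,d\sqrt L\,\tau,\qquad n=\Big\lceil c_2\,\frac{L+\log(|\mathcal C|/\delta)}{\eta^2}\Big\rceil .$$

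The algorithm first averages $\varphi_0$ over $n$ uniform episodes to obtain $x_\emptyset$. It then proceeds in rounds.

### 3.1 Instrumented temporal-difference learning

A *level-$t$ sample* from an actor runs that actor for $t$ steps and then acts uniformly. It records $h=h_t$ and

$$\xi=(\varphi,o,a,G,\varphi')=\Big(\varphi_t,\,o_t,\,a_t,\,\sum_{u\ge t}r_u,\,\varphi_{t+1}\Big).$$

The temporal-difference (TD) target of a cell is

$$y_c(\xi)=(A\pi_c(a\mid o)-1)\,G+A\pi_c(a\mid o)\langle g_c(o,a),\varphi'\rangle .$$

A *probe* $P$ consists of an actor, a weight function $\chi(h)\in[-1,1]$, and $n$ fresh level-$t$ samples from that actor. Put $P[f]=\operatorname{avg}_v\chi(h_v)f(\xi_v)$ and $x_P=P[\varphi]$. The weight serves as an instrumental variable, as histories do in [17]. Each level keeps a list of probes, initially empty, which defines

$$\Sigma_t=\lambda^2I+\sum_Px_Px_P^\top,\qquad R_t[f]=\Sigma_t^{-1}\sum_Px_P\,P[f]^\top .$$

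### 3.2 Optimistic recurrent actor

For $t=0,\dots,T$, the algorithm also keeps an invertible matrix $U_t$, initially $I/B$. Let

$$\Omega_t=\{\theta:\|\theta\|\le B,\ \|U_t\theta\|_\infty\le1\}.$$

Set $\Gamma_T=\Omega_T$. For $t<T$, let $\Gamma_t$ consist of those $\theta\in\Omega_t$ for which some $c\in\mathcal C$ satisfies

$$g_c(o,a)\in\Gamma_{t+1}\ \text{ for all }(o,a),\qquad\|\theta-R_t[y_c]\|_{\Sigma_t}\le\beta. \tag{1}$$

This is an optimistic form of $\alpha$-vector iteration [18], with global optimism as in [19].

The actor of the round starts with the memory $\theta_0\in\Gamma_0$ that maximizes $\langle\theta,x_\emptyset\rangle$. With memory $\theta_t$, it takes the first cell $c$ satisfying (1), draws $a_t\sim\pi_c(\cdot\mid o_t)$, and sets $\theta_{t+1}=g_c(o_t,a_t)$. We write $\theta(h)$ and $c(h)$ for its memory and cell. It never uses privileged information.

### 3.3 Surrogate features

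The steps in this subsection and the next are carried out at each level $t<T$.

A *gate* is a function $q(o,a)$ with $\sum_a|q(o,a)|\le1$ for all $o$. Define

$$k_q(\xi)=\Big(\big(Aq(o,a)-\textstyle\sum_{b}q(o,b)\big)G,\ \ Aq(o,a)\varphi'\Big)\in\mathbb R^{1+d},$$

so that $\|k_q\|\le2A$. Each cell used by the actor gives gates

$$q_{c,0}=\pi_c,\qquad q_{c,j}=\pi_c\cdot(U_{t+1}g_c)_j\quad(1\le j\le d).$$

Let $e_0=(1,0)$, and let $e_j$ be the $j$-th column of $U_{t+1}^{-1}$ preceded by a zero. Then

$$y_c=\sum_{j=0}^d\langle e_j,k_{q_{c,j}}\rangle. \tag{2}$$

Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $\Sigma_t$, with eigenvalues $s_k^2$. Let $\mu$ be the law of $(h_t,o_t)$ under the uniform mixture of the current actor and the actors of the stored level-$t$ probes. Draw $n$ *template* observations $\bar o_1,\dots,\bar o_n$ from $\mu$. The dictionary $\mathcal D$ consists of the $[-1,1]$-valued functions

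$$h\mapsto q_{c(h),j}(\bar o_l,a)\qquad\text{and}\qquad h\mapsto\langle u_k,\theta(h)\rangle/B,$$

for all $j,l,a,k$.

Next, draw $n$ level-$t$ samples $(h_v,\xi_v)$ from the current actor. For each $k$, solve

$$\rho_k=\min_{z\in\mathbb R^n}\Big\{\operatorname{avg}_v|z_v|\ :\ \big|\operatorname{avg}_vf(h_v)(\langle u_k,\varphi_v\rangle-z_v)\big|\le\eta\ \text{ for all }f\in\mathcal D\Big\}. \tag{3}$$

The program is feasible, since one can take $z_v=\langle u_k,\varphi_v\rangle$. Its constraint is an indistinguishability condition in the style of [20]. With $f_\alpha=\sum_{f\in\mathcal D}\alpha_ff$, linear programming duality gives

$$\rho_k=\max_\alpha\Big\{\operatorname{avg}_vf_\alpha(h_v)\langle u_k,\varphi_v\rangle-\eta\|\alpha\|_1\ :\ \max_v|f_\alpha(h_v)|\le1\Big\}. \tag{4}$$

Let $z^k$ and $\alpha^k$ be optimal solutions. The *surrogate features* are $\hat\psi_v=\sum_kz_v^ku_k$.

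### 3.4 Updates

**Explore.** If $\rho_k>3s_k$ for some $k$, store one new probe with the current actor and the weight $\chi=\operatorname{clip}(f_{\alpha^k})$.

**Cut.** Otherwise,

$$\operatorname{avg}_v\|\hat\psi_v\|_{\Sigma_t^{-1}}\le\sum_k\rho_k/s_k\le3d. \tag{5}$$

Writing $q_{v,j}=q_{c(h_v),j}$, compute

$$\Delta_j=\operatorname{avg}_v\big(k_{q_{v,j}}(\xi_v)-R_t[k_{q_{v,j}}]^\top\hat\psi_v\big),\qquad j=0,\dots,d.$$

If $|\langle e_j,\Delta_j\rangle|>2\kappa$ for some $j\ge1$, choose one such $j$. Replace row $j$ of $U_{t+1}$ by the last $d$ coordinates of $\Delta_j/\kappa$. The idea of shrinking the parameter set when linearity fails is due to [15], and the row exchange follows [21].

If no level changes in a round, the algorithm returns that round's actor. If $\Gamma_0$ is empty, or if $2TL$ rounds have passed, it returns the uniform policy.

## 4 Theoretical Analysis

We first bound the sample complexity and then show which dependencies are unavoidable. The proofs are in Appendix B.

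### 4.1 Finite-sample analysis

**Theorem 4.1 (Informative features suffice).** *The algorithm always uses at most*

$$7T^2Ln=\tilde O\!\left(\frac{A^2B^2T^4d^6\,\big(d+\log(|\mathcal C|/\delta)\big)}{\varepsilon^2}\right)$$

*episodes. Suppose the features are $(B,\zeta)$-informative with $\zeta\le\tau=\tilde\Theta(\varepsilon/(Td^{5/2}))$. Then, with probability at least $1-\delta$, the output $\hat\pi$ satisfies*

$$J(\hat\pi)\ge J(\pi^\star)-\varepsilon\quad\text{for every }\pi^\star\text{ compatible with }\mathcal C.$$

For finite observation spaces, no class needs to be supplied.

**Corollary 4.1 (Global optimality).** *If $\mathcal O$ is finite and the features are $(B,\tau/2)$-informative, then $\tilde O\big(A^2B^2T^4d^6(d|\mathcal O|+\log(1/\delta))/\varepsilon^2\big)$ episodes suffice to find, with probability at least $1-\delta$, a policy that is $\varepsilon$-optimal among all history-dependent policies.*

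The learner also need not know which signal is informative.

**Corollary 4.2 (Signal selection).** *Given $K$ candidates $(\varphi,B,\mathcal C)$, run the algorithm on each. Select among the outputs using $O(K\varepsilon^{-2}\log(2K/\delta))$ further episodes. Fix any candidate satisfying the hypothesis of Theorem 4.1. With probability at least $1-2\delta$, the selected policy is within $2\varepsilon$ of every policy compatible with that candidate.*

### 4.2 Lower bounds

The rate $\varepsilon^{-2}$ is already necessary for $T=1$, which is a bandit problem [22]. The next result concerns the signal and the critic.

**Theorem 4.2 (The signal is needed, and critic complexity has a cost).** *Let $A=2$ and $m=T-1\ge1$. In each case below there is a family of informed POMDPs with $(B,0)$-informative features, and a common class $\mathcal C$ compatible with an optimal policy of each member. A learner that uses at most $N$ episodes, and returns a $1/4$-optimal policy with probability at least $2/3$ on every member, satisfies the stated bound.*

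1. *With $d=B=1$ and $|\mathcal C|=2$, if the signal is withheld: $N\ge2^m/3-1$.*
2. *With $d=2^m$, $B=1$ and $|\mathcal C|\le2d$: $N\ge d/3-1$. The same bound holds if the learner is instead given $2^m$ scalar candidate features, one of which is $(1,0)$-informative.*
3. *With $d=1$, $B\ge2$ and $|\mathcal C|=2$: $N\ge\min\{2B^2/9,\ 2^m/3-1\}$.*
4. *With $d=B=1$ and $|\mathcal C|\le2^{b+2}$, for any integer $b\ge1$: $N\ge\min\{\sqrt{2b/3}/m,\ 2^m/3-1\}$. This holds even though a known set of $2^m$ policies contains an optimal policy of every member.*

### 4.3 Discussion

For a known $\zeta$ and a budget of $N$ episodes, Theorem 4.1 gives an error of order

$$Td^{5/2}\,\zeta+ABT^2d^3\sqrt{\frac{d+\log|\mathcal C|}{N}},$$

up to logarithms. This is a quantitative form of the trade-off described in [4]. Extra privileged features can lower the bias $\zeta$ and the readout norm $B$, but they raise $d$. On the family in part 1 of Theorem 4.2, one informative bit per step reduces the cost from exponential to polynomial. Parts 2 to 4 show that no algorithm avoids polynomial dependence on $d$, $B$ and $\log|\mathcal C|$. Taking $b=8^m$ in part 4 shows that an actor class cannot replace $\mathcal C$.

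The criterion is sufficient, and we do not claim that it is necessary for a given task. It concerns all continuations, so it bounds the approximate rank of the matrix $(D^\sigma(h))$. Persistent observed distractors can therefore violate it unless the features track them. For the same reason, Theorem 4.1 does not contain the result of [15], which quantifies only over Markov policies. The theorem also does not analyze the gradient method of [4].

## 5 Conclusion

A noisy, partial privileged signal permits sample-efficient learning of recurrent policies when it supports nearly unbiased linear critics for all continuations and the benchmark's cells lie in a known class. The rate in $\varepsilon$ is optimal, and no coverage or completeness condition is needed. Open questions include the sharp exponents of $d$ and $T$, and the conditions under which the optimistic planning step can be replaced by gradient updates.

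## A Notation

Unmarked norms are Euclidean, or operator norms for matrices, and $\|x\|_M^2=x^\top Mx$. We write $\operatorname{avg}_v=\frac1n\sum_{v=1}^n$, and $x=y\pm z$ means $|x-y|\le z$. The function $\operatorname{clip}$ projects onto $[-1,1]$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithms of $d,T,A,B,1/\varepsilon$.

## B Proofs

### B.1 Proof of Theorem 4.1

Fix a level $t$. Let $\Theta_{t+1}$ be the set of vectors that represent some continuation from $t+1$, and put

$$\bar\Theta=\{(1,0)\}\cup(\{0\}\times\Theta_{t+1})\subset\mathbb R^{1+d}.$$

For a level-$t$ sample, define

$$\operatorname{Adv}(h,o,a)=\mathbb E[G\mid h,o,a]-\mathbb E[G\mid h,o],\qquad Z(h,o,a)=\big(\operatorname{Adv}(h,o,a),\,\psi(hoa)\big).$$

Then $\|Z\|\le3$. Since the action is uniform, every gate satisfies

$$K_q(h):=\mathbb E[k_q(\xi)\mid h]=\mathbb E\Big[\sum_aq(o,a)Z(h,o,a)\,\Big|\,h\Big].$$

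**Lemma B.1 (Gated backups of true critics are linear).** *For every $\vartheta\in\bar\Theta$ and every gate $q$, there is $w$ with $\|w\|\le4B$ and $\langle\vartheta,K_q(h)\rangle=\langle w,\psi(h)\rangle\pm5\tau$ for all reachable $h$.*

*Proof.* Suppose first that $q\ge0$. Let $\sigma_0$ play $a$ with probability $q(o,a)$, play uniformly with the remaining probability, and act uniformly afterwards. Since $\sum_a\operatorname{Adv}(h,o,a)=0$,

$$D^{\sigma_0}(h)=\mathbb E\Big[\sum_aq(o,a)\operatorname{Adv}(h,o,a)\,\Big|\,h\Big].$$

Given a continuation $\sigma$ from $t+1$, let $\sigma_1$ act like $\sigma_0$, except that it follows $\sigma$ whenever the first action came from $q$. Then

$$D^{\sigma_1}(h)-D^{\sigma_0}(h)=\mathbb E\Big[\sum_aq(o,a)D^\sigma(hoa)\,\Big|\,h\Big].$$

For a signed gate $q=q^+-q^-$, each right-hand side is therefore a signed sum of at most four gains. Definition 2.1 gives $w$ with $\|w\|\le4B$ and error $4\zeta$. If $\theta$ represents $\sigma$, replacing $D^\sigma(hoa)$ by $\langle\theta,\psi(hoa)\rangle$ adds at most $\zeta$. Finally, $\zeta\le\tau$. □

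We next express these coefficients through the dictionary. Fix a round, and let $p$ be the number of components of $\mu$. Define

$$C=\lambda^2I+\mathbb E_\mu[\psi\psi^\top],\qquad M(o,a)=C^{-1}\,\mathbb E_\mu\big[\psi(h)Z(h,o,a)^\top\mid o\big],$$

$$W(q)=\mathbb E_\mu\sum_aq(o,a)M(o,a),\qquad\hat W(q)=\operatorname{avg}_l\sum_aq(\bar o_l,a)M(\bar o_l,a).$$

These objects appear only in the analysis. The passage from $W$ to $\hat W$ is Maurey's empirical method.

**Lemma B.2 (Bounded coefficient mass).** *For $\vartheta,q,w$ as in Lemma B.1, we have $\|W(q)\vartheta-w\|_C\le9\tau$. Moreover, $\mathbb E_\mu|u^\top M(o,a)\vartheta|\le13B$ for every unit vector $u$ and every action $a$.*

*Proof.* Write $\langle\vartheta,K_q\rangle=\langle w,\psi\rangle+\mathrm{err}$, where $|\mathrm{err}|\le5\tau$. Since $W(q)=C^{-1}\mathbb E_\mu[\psi K_q^\top]$,

$$W(q)\vartheta-w=-\lambda^2C^{-1}w+C^{-1}\mathbb E_\mu[\psi\cdot\mathrm{err}].$$

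The first term has $C$-norm at most $4B\lambda=4\tau$. The second has $C$-norm at most $5\tau$, by Cauchy–Schwarz and $\mathbb E_\mu[\psi\psi^\top]\preceq C$.

It follows that $\|W(q)\vartheta\|\le4B+9\tau/\lambda=13B$ for every gate. Apply this to $q(o,a')=\mathbf 1\{a'=a\}\operatorname{sign}(u^\top M(o,a)\vartheta)$. □

**Proof of Theorem 4.1.** Each level uses at most $3n$ episodes per round, which gives the episode bound. For the guarantee, we work on the event (E0)–(E7) of Lemma C.1. For large $c_1$, the choice of $L$ ensures

$$(1+L/\lambda^2)^d<2^L\qquad\text{and}\qquad\eta^{-d}<2^L. \tag{6}$$

*Step 1: each level stores fewer than $L$ probes.* The value of (4) is nonnegative, so $\|\alpha^k\|_1\le1/\eta$. Clipping does not change $f_{\alpha^k}$ on the sample. Hence (E5) gives $\mathbb E[\chi(h)\langle u_k,\varphi\rangle]\ge\rho_k-\eta$. By (E1) and $\eta\le\lambda\le s_k$, a new probe satisfies

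$$\langle u_k,x_P\rangle\ge\rho_k-2\eta>s_k.$$

Thus $\|x_P\|_{\Sigma_t^{-1}}>1$, and $\det\Sigma_t$ more than doubles. After $L$ probes we would have $2^L\lambda^{2d}\le(\lambda^2+L)^d$, contradicting (6). In particular, $p\le L$.

*Step 2: each level makes fewer than $L$ cuts.* For any numbers $b_P$, the inequality $\sum_Px_Px_P^\top\preceq\Sigma_t$ implies

$$\Big\|\sum_Pb_Px_P\Big\|_{\Sigma_t^{-1}}\le\Big(\sum_Pb_P^2\Big)^{1/2}. \tag{7}$$

Together with (5), this gives $\|\Delta_j\|\le2A+6Ad\sqrt L$. All rows of $U_{t+1}$ therefore have norm at most $A/\tau$. Consequently, all gates $q_{v,j}$ lie in the class $\mathcal Q$ of Lemma C.1.

A cut multiplies $|\det U_{t+1}|$ by $|\langle e_j,\Delta_j\rangle|/\kappa>2$. The determinant starts at $B^{-d}$ and is at most $(A/\tau)^d$ by Hadamard's inequality. By (6), fewer than $L$ cuts occur.

*Step 3: regression is accurate for linear backups.* Let $f$ be either $y_c$ with $c\in\mathcal C$, or $\langle\vartheta,k_q\rangle$ with $\vartheta\in\bar\Theta$ and $q\in\mathcal Q$. Suppose that $\mathbb E[f\mid h]=\langle w,\psi(h)\rangle\pm5\tau$ for all reachable $h$, with $\|w\|\le4B$. By (E1),

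$$|P[f]-\langle w,x_P\rangle|\le\tau+5\tau+4B\eta\le10\tau.$$

We have $R_t[f]-w=\Sigma_t^{-1}\big(\sum_P(P[f]-\langle w,x_P\rangle)x_P-\lambda^2w\big)$. Hence (7) gives

$$\|R_t[f]-w\|_{\Sigma_t}\le10\sqrt L\,\tau+4\tau\le\beta. \tag{8}$$

*Step 4: cuts never remove a true critic.* We claim that, whenever the cut branch is entered,

$$|\langle\vartheta,\Delta_j\rangle|\le\kappa\qquad\text{for all }\vartheta\in\bar\Theta\text{ and }0\le j\le d. \tag{9}$$

Fix $\vartheta$ and $j$. Let $w_v$ be the vector of Lemma B.1 for the gate $q_{v,j}$, and put $\psi_v=\psi(h_v)$. By (E2) and Lemma B.1,

$$\operatorname{avg}_v\langle\vartheta,k_{q_{v,j}}(\xi_v)\rangle=\operatorname{avg}_v\langle w_v,\psi_v\rangle\pm6\tau.$$

By (8) and (5),

$$\operatorname{avg}_v\langle R_t[k_{q_{v,j}}]\vartheta,\hat\psi_v\rangle=\operatorname{avg}_v\langle w_v,\hat\psi_v\rangle\pm3d\beta.$$

It remains to bound $\operatorname{avg}_v\langle w_v,\psi_v-\hat\psi_v\rangle$. Put $\hat w_v=\hat W(q_{v,j})\vartheta$. Expanding in the basis $(u_k)$ gives

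$$\operatorname{avg}_v\langle\hat w_v,\psi_v-\hat\psi_v\rangle=\sum_{k,a}\operatorname{avg}_l\Big[u_k^\top M(\bar o_l,a)\vartheta\cdot\operatorname{avg}_v\,q_{v,j}(\bar o_l,a)\langle u_k,\psi_v-\hat\psi_v\rangle\Big].$$

The inner average is at most $2\eta$ in absolute value, by (3) and (E3). By (E7), the whole expression is at most $30AdB\eta=30d\tau$ in absolute value.

For the remainder, Lemma B.2 and (E6) give $\|w_v-\hat w_v\|_C\le10\tau$. By (E1) and Cauchy–Schwarz, $x_Px_P^\top\preceq2\mathbb E_P[\psi\psi^\top]+2\eta^2I$, where $\mathbb E_P$ refers to the actor of $P$. Summing over probes yields $\Sigma_t\preceq2LC$. Hence (E4) and (5) imply

$$\big|\operatorname{avg}_v\langle w_v-\hat w_v,\psi_v-\hat\psi_v\rangle\big|\le10\tau\big(2\sqrt{Ld}+3d\sqrt{2L}\big)\le63\,d\sqrt L\,\tau.$$

The four errors sum to at most $(6+42+30+63)\,d\sqrt L\,\tau\le\kappa$, which proves (9). Therefore $\Theta_t\subseteq\Omega_t$ at all levels and in all rounds.

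*Step 5: optimism.* Let $\pi^\star$ be compatible with $\mathcal C$. We show by backward induction that every $\theta$ representing a continuation $\sigma$ of $\pi^\star$ from time $t$ lies in $\Gamma_t$. Step 4 gives $\theta\in\Omega_t$, which settles $t=T$.

For $t<T$, take the cell $c$ of Definition 2.2. By induction, $g_c$ takes values in $\Gamma_{t+1}$. If $\sigma_{oa}$ denotes the continuation of $\sigma$ after $(o,a)$, then

$$D^\sigma(h)=\mathbb E\Big[\sum_a\pi_c(a\mid o)\big(\operatorname{Adv}(h,o,a)+D^{\sigma_{oa}}(hoa)\big)\,\Big|\,h\Big]=\mathbb E[y_c\mid h]\pm\zeta.$$

So $\mathbb E[y_c\mid h]=\langle\theta,\psi(h)\rangle\pm2\zeta$, and (8) gives (1). This completes the induction.

In particular, $\Gamma_0$ is nonempty. It is compact, being a finite union of compact sets. By (E0), the maximizer satisfies

$$\langle\theta_0,\psi(\emptyset)\rangle\ge J(\pi^\star)-J(\mathrm{unif})-3\tau. \tag{10}$$

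*Step 6: the returned actor is accurate.* By Steps 1 and 2, some round among the first $2TL$ makes no change. Let $\hat\pi$ be its actor, and put $\mathrm{TD}(h,\xi)=\langle\theta(h),\varphi\rangle-y_{c(h)}(\xi)$. By (2) and the linearity of $R_t$, at each level

$$\operatorname{avg}_v\mathrm{TD}(h_v,\xi_v)=\operatorname{avg}_v\langle\theta(h_v),\varphi_v-\hat\psi_v\rangle+\operatorname{avg}_v\langle\theta(h_v)-R_t[y_{c(h_v)}],\hat\psi_v\rangle-\sum_{j=0}^d\langle e_j,\Delta_j\rangle.$$

We bound the three terms in absolute value.

- The first is at most $dB\eta\le d\tau$, by (3).
- The second is at most $3d\beta$, by (1) and (5).
- The third is at most $(2d+1)\kappa$. For $j=0$ we use (9), and for $j\ge1$ we use that no cut occurred.

With (E2), the expected TD error at each level is at most $(2d+2)\kappa\le4d\kappa$.

That expectation equals

$$\mathbb E^{\hat\pi}\big[\langle\theta(h_t),\psi(h_t)\rangle-\operatorname{Adv}(h_t,o_t,a_t)-\langle\theta(h_{t+1}),\psi(h_{t+1})\rangle\big].$$

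Here $\mathbb E^{\hat\pi}[\operatorname{Adv}(h_t,o_t,a_t)]$ is the gain from following $\hat\pi$ for $t+1$ steps instead of $t$ before switching to uniform play. Summing over $t$ and using $\varphi_T=0$, we obtain

$$\langle\theta_0,\psi(\emptyset)\rangle-J(\hat\pi)+J(\mathrm{unif})\le4Td\kappa.$$

Together with (10), this gives $J(\pi^\star)-J(\hat\pi)\le603\,Td^2\sqrt L\,\tau\le\varepsilon$. □

### B.2 Proofs of Corollaries 4.1 and 4.2

For Corollary 4.1, take a deterministic optimal policy, written as a function of the observations alone. Take a $(\tau/2)$-net inside the ball of radius $B$, of size at most $(1+4B/\tau)^d$. Since $\|\psi\|\le1$, every continuation is represented with error $\tau$ by a net point. Let $\mathcal C$ contain all cells that assign one action and one net point to each observation. The optimal policy is compatible with $\mathcal C$, and $\log|\mathcal C|=\tilde O(d|\mathcal O|)$. Apply Theorem 4.1 with $\zeta=\tau$.

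For Corollary 4.2, the episode bound holds for every candidate, informative or not. By Hoeffding's inequality, the further episodes estimate all $K$ returns within $\varepsilon/2$ with probability at least $1-\delta$. Selecting the largest estimate loses at most $\varepsilon$. □

### B.3 Proof of Theorem 4.2

*Construction.* We modify the combination lock [1]. Actions are $\pm1$. An instance has a password $w\in\{\pm1\}^m$ and a code $\Lambda:\{1,\dots,b\}\to\{\pm1\}$. The episode is *alive* at time $t\le m$ if $a_u=w_u$ for all $u<t$.

For $t<m$, the observations are independent and uniform on $\{1,\dots,b\}$. Put $z_t=\prod_{u<t}\Lambda(o_u)$. The last observation $o_m$ is the table of $\Lambda$ if the episode is alive, and a blank otherwise. The only reward is $r_m=a_mz_m\mathbf 1\{\text{alive}\}$.

The feature $\varphi_t$ is a conditionally independent sign with mean $z_t\mathbf 1\{\text{alive}\}/B$, and $i_t=(o_t,\varphi_t)$. Taking the history and current observation as the state makes this an informed POMDP.

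Uniform play has value zero. Every continuation has $V^\sigma(h)=z_t\mathbf 1\{\text{alive}\}\,\nu_\sigma$ for a constant $|\nu_\sigma|\le1$. Hence $B\nu_\sigma$ represents $\sigma$ exactly.

An optimal policy plays $w$ and then $z_m$, and has value 1. Extend $\Lambda$ by 1 to the other observations. The cells of this policy play a fixed action and have $g_c(o,a)=\pm B\Lambda(o)$. Over all instances this gives at most $2^{b+2}$ cells, and two cells if $\Lambda\equiv1$. The policy can also read $\Lambda$ from $o_m$, so $2^m$ fixed policies include an optimal one for each instance.

Parts 1 to 3 use $b=1$ and $\Lambda\equiv1$. In part 2 we replace $\varphi_t$ by the one-hot encoding of $(a_0,\dots,a_{t-1})$, padded to length $m$. Each continuation is then represented by $\nu_\sigma$ times a basis vector, and $2d$ cells suffice. The scalar candidates in part 2 are the indicators that the actions so far agree with each possible password.

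*Reduction.* Draw $w$ uniformly, and in part 4 draw $\Lambda$ uniformly too. Let $E_w$ be the event that some training episode enters $w$, or that the output policy enters $w$ with probability at least $3/4$. Success implies $E_w$.

The *muted* instance always gives zero reward and a blank last observation. It agrees with the true instance until $w$ is first entered, so both give $E_w$ the same probability.

Any transcript belongs to $E_w$ for at most $N+1$ passwords. Suppose the muted transcript law, averaged over $\Lambda$, is within total variation distance $\omega$ of a reference law independent of $w$, on average over $w$. Then the average success probability is at most

$$\omega+(N+1)2^{-m}.$$

A successful learner therefore has $\omega\ge1/3$ or $N\ge2^m/3-1$.

*Bounds on $\omega$.* In parts 1 and 2, what the learner sees in the muted instance does not depend on $w$, so $\omega=0$. For the other parts, the reference replaces $\varphi_1,\dots,\varphi_m$ by fair signs.

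In part 3, each alive step contributes at most $-\frac12\log(1-B^{-2})\le B^{-2}$ to the Kullback–Leibler divergence $\mathrm{KL}(\text{reference}\,\|\,\text{muted})$. Under the reference, step $t$ is alive with probability $2^{-t}$ on average over $w$. The average divergence is thus at most $N/B^2$, and Pinsker's inequality gives $\omega\le\sqrt{N/(2B^2)}$.

In part 4, if none of the $Nm$ symbols repeats, every code value is used at most once. The features $\varphi_1,\dots,\varphi_m$ are then fair signs. Hence $\omega\le(Nm)^2/(2b)$. The stated bounds follow. □

## C Auxiliary Results

Let $\mathcal Q$ consist of the gates $\pi_c$ and $\pi_c\cdot\operatorname{clip}\langle u,g_c\rangle$, for $c\in\mathcal C$ and $\|u\|\le A/\tau$. For a probe, write $\bar P[f]=\mathbb E[\chi(h)f(\xi)]$.

**Lemma C.1 (Concentration).** *Under the hypothesis of Theorem 4.1, with probability at least $1-\delta$, the following hold in all rounds and at all levels.*

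*Initial estimate and probes:*

- **(E0)** $\|x_\emptyset-\psi(\emptyset)\|\le\eta$.
- **(E1)** *For all $c\in\mathcal C$ and $q\in\mathcal Q$:* $\|(P-\bar P)[\varphi]\|\le\eta$, $\ |(P-\bar P)[y_c]|\le\tau$, *and* $\|(P-\bar P)[k_q]\|\le\lambda$.

*Samples used in (3):*

- **(E2)** $\|\operatorname{avg}_v(k_{q_{v,j}}(\xi_v)-K_{q_{v,j}}(h_v))\|\le\lambda$ *for all $j$, and* $\operatorname{avg}_v\mathrm{TD}(h_v,\xi_v)=\mathbb E[\mathrm{TD}]\pm\tau$.
- **(E3)** $\|\operatorname{avg}_vf(h_v)(\varphi_v-\psi(h_v))\|\le\eta$ *for all $f\in\mathcal D$.*
- **(E4)** $\operatorname{avg}_v\|\psi(h_v)\|_{C^{-1}}\le2\sqrt{pd}$.
- **(E5)** *For all $k$ and $\|\alpha\|_1\le1/\eta$, the sample mean of $\operatorname{clip}(f_\alpha(h))\langle u_k,\varphi\rangle$ exceeds its expectation by at most $\eta(\|\alpha\|_1+1)$.*

*Templates:*

- **(E6)** $\|C^{1/2}(\hat W(q_{c,j})-W(q_{c,j}))\|\le\lambda$ *for all $j$ and all cells used by the actor at that level.*
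- **(E7)** $\operatorname{avg}_l|u_k^\top M(\bar o_l,a)\vartheta|\le15B$ *for all $k$, $a$ and $\vartheta\in\bar\Theta$.*

*Proof.* Condition on everything that precedes a batch. Its $n$ samples are then i.i.d. The actor, the matrices $U_{t+1}$ and $\Sigma_t$, and the law $\mu$ are fixed before the templates are drawn. The dictionary is fixed before the samples in (3), and $\chi$ is fixed before the samples of its probe.

Put $\ell=L+\log(|\mathcal C|/\delta)$. There are at most $7T^2L$ batches, and each union bound below has logarithmic size $O(\ell+\log c_2)$. We apply Appendix D with failure probabilities of matching size. The resulting logarithmic factor $x$ satisfies $x/n\le c_3\eta^2$, where $c_3$ can be made arbitrarily small by increasing $c_2$.

*(E0)–(E3).* Apply Lemma D.1 with $\|\varphi\|\le1$, $\|k_q\|\le2A$, $|y_c|\le2AB$ and $|\mathrm{TD}|\le3AB$, noting that $A\eta=\lambda$ and $AB\eta=\tau$. For $\mathcal Q$, the map $u\mapsto k_q$ is $2AB$-Lipschitz in supremum norm. A $\lambda/(8AB)$-net in $u$ therefore suffices, and it has logarithmic size $O(L)$.

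*(E4).* The variable is at most $1/\lambda$. Since $\mathbb E_\mu\|\psi\|_{C^{-1}}^2\le d$, its mean under the current actor is at most $\sqrt{pd}$. Lemma D.1 bounds the deviation by 1.

*(E5).* Apply Lemma D.2 for each integer $1\le r\le\lceil1/\eta\rceil$. This gives deviation at most $\eta r$ on $\{\|\alpha\|_1\le r\}$. Take $r=\max\{1,\lceil\|\alpha\|_1\rceil\}$.

*(E6).* For unit vectors $u,u'$, the variable $u^\top C^{1/2}\sum_aq(o,a)M(o,a)u'$ is bounded in absolute value by $3\,\mathbb E_\mu[\,|\langle u,C^{-1/2}\psi\rangle|\mid o\,]$. It is therefore at most $3/\lambda$ and has second moment at most 9. Lemma D.1 gives deviation at most $\lambda/2$. Take a union bound over the gates and over $1/4$-nets of the two spheres. Passing from the nets to the operator norm costs a factor 2.

*(E7).* The variable $|u_k^\top M(o,a)\vartheta|$ is at most $3B/\lambda^2$. By Lemma B.2 its mean is at most $13B$, so its second moment is at most $39B^2/\lambda^2$. Lemma D.1 gives deviation at most $B$ on a $(\lambda^2/3)$-net contained in $\bar\Theta$, which has logarithmic size $O(L)$. Since $\|M\|\le3/\lambda^2$, passing to all of $\bar\Theta$ costs at most $1\le B$. □

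## D External Results

**Lemma D.1 (Bernstein inequality in Hilbert space; Lemma 2 in [23]).** *Let $X_1,\dots,X_n$ be i.i.d. in a Hilbert space, with $\|X_1\|\le b$ and $\mathbb E\|X_1\|^2\le s^2$. With probability at least $1-2e^{-x}$,*

$$\|\operatorname{avg}_vX_v-\mathbb EX_1\|\le\frac{2bx}{n}+\sqrt{\frac{2s^2x}{n}}.$$

**Lemma D.2 (Uniform convergence on $\ell_1$ balls).** *Let $(h_v,y_v)$ be i.i.d. with $|y_v|\le1$, and let $\mathcal D$ be a finite set of $[-1,1]$-valued functions. With probability at least $1-e^{-x}$, all $\|\alpha\|_1\le r$ satisfy*

$$\operatorname{avg}_vy_v\operatorname{clip}(f_\alpha(h_v))-\mathbb E[y\operatorname{clip}(f_\alpha(h))]\le2r\sqrt{\frac{2\log(2|\mathcal D|)}{n}}+\sqrt{\frac{2x}{n}}.$$

This is the Rademacher generalization bound combined with Talagrand's contraction lemma and Massart's lemma [24].
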